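# On the Number of Point Values per Sample Needed to Reconstruct the Covariance of a Gaussian Random Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that reconstruct a covariance from discretized samples usually read more values of each sample as the target error decreases. We determine how far this number can be reduced. We consider centered Gaussian fields on $[0,1]^d$ with bounded second moment in $H^s$, $s>d/2$. Each of $M$ independent realizations may be evaluated exactly at $n$ points, which can be chosen randomly and adaptively. We prove that the covariance kernel can be recovered in $L^2$ at the Monte Carlo rate $M^{-1/2}$, uniformly over this class, if and only if $n\ge d+3$. For $s\ge\max\{2,\lfloor d/2\rfloor+1\}$ we find the minimax rate for every $n\ge2$, up to a factor $\sqrt{\log M}$ in one borderline case, and show that the threshold in the operator norm is $\lfloor d/2\rfloor+3$. For $d\ge2$, no fixed number of independent uniform points gives the Monte Carlo rate in $L^2$.

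**MSC codes:** 41A25, 62C20, 62M40, 65C05, 65Y20

## 1 Introduction

The Karhunen-Loève (KL) expansion of a centered random field $\kappa$ is determined by its covariance kernel $R(x,x')=\mathbb E[\kappa(x)\kappa(x')]$. When $R$ is unknown, it has to be estimated from finitely many measurements of finitely many realizations.

Griebel, Li and Rieger [10] bound the expected $L^2$ error of a rank-$L$ reconstruction from $M$ samples in a finite element space of mesh size $h$. For accuracy $\varepsilon$ and Sobolev regularity $s$, their sufficient conditions involve $M\gtrsim\varepsilon^{-2}$ samples with $h^{-d}\gtrsim\varepsilon^{-d/s}$ values each. They leave the analysis of the $\varepsilon$-complexity to the reader. We ask how many point values of each sample are necessary.

We work on $\mathcal D=[0,1]^d$ under the moment condition in [10, Assumption 1.2].

**Assumption 1.1.** The field $\kappa$ is a centered Gaussian random element of $H^s(\mathcal D)$, where $s>d/2$, and $\mathbb E\|\kappa\|_{H^s}^2\le1$.

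The other hypotheses of [10], such as off-diagonal decay and spectral gaps, are imposed neither in our upper bounds nor in our lower bounds.

An *$(n,M)$-method* has access to $M$ independent copies of $\kappa$. In each step it selects a copy and a point and receives the exact value there. The selection may depend measurably on all earlier answers and on independent random numbers. No copy may be evaluated more than $n$ times. The method returns a kernel $\widehat R$, and we set
$$
e(n,M):=\inf_{(n,M)\text{-methods}}\ \sup_{\kappa}\ \mathbb E\|R-\widehat R\|_{L^2(\mathcal D\times\mathcal D)},
$$
with the supremum taken over Assumption 1.1. We define $e_{\rm op}(n,M)$ in the same way, using the operator norm on $L^2(\mathcal D)$.

Our main results are Theorems 5.1 and 5.2. The first states that, for all $d\ge1$ and $s>d/2$,
$$
e(n,M)\asymp M^{-1/2}\quad\Longleftrightarrow\quad n\ge d+3 .
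$$
For the second, put
$$
q:=n-2,\qquad s_0:=\lfloor d/2\rfloor+1,\qquad \gamma_0:=\frac{d-2q}{2s},\qquad \gamma_1:=\frac{2(d-q)}{4s+d}.\tag{1}
$$
If $s\ge\max\{2,s_0\}$, which for $d\ge2$ includes every integer $s>d/2$, then
$$
e(n,M)\asymp\begin{cases}M^{-1/(2+2\max\{\gamma_0,\gamma_1\})},&2\le n\le d+1,\ \ \gamma_0\ne\gamma_1,\\[2pt] \sqrt{\log M/M},&n=d+2.\end{cases}
$$
The exponent $\gamma_0$ comes from one oscillating KL mode, and $\gamma_1$ from many small modes with unknown correlations. Theorem 5.3 treats the operator norm, and Theorem 5.4 treats independent uniform points.

The threshold has a simple origin. From $n$ points one can form two difference quotients whose orders add up to $n-2$. Their product is a noisy observation of a derivative of $R$. Since $R$ has $2d$ variables, the Monte Carlo rate appears once the total order exceeds $d$. The lower bounds must exclude better configurations, including adaptive and nearly degenerate ones. We do this with Kergin interpolation.

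The closest earlier minimax results concern functional data with measurement noise. For curves observed at independent random points, Cai and Yuan [4] obtain the squared error $M^{-1}+(Mn)^{-2s/(2s+1)}$ up to a logarithm. Yan and Yao [20] prove the rate $M^{-1}+(Mn^2)^{-r/(r+1)}$ for kernels of smoothness $r$. See [19] for multivariate domains and [3] for a common grid. All these rates reach Monte Carlo order only as $n\to\infty$. Chang and Hu [5] show that two measurements per curve can suffice for the scalar problem of estimating one eigenvalue.

Several of our tools are borrowed.

- Multilevel estimation of parameter-dependent means and of second moments is developed in [12, 2]. There, the finest samples are resolved on a full grid. The random choice of a level follows Rhee and Glynn [17].
- Hall and Yatchew [11] showed that derivative data can give parametric rates in regression.
- We use the discrete multiwavelets of [1], a standard nuclear norm argument as in [14], and Assouad's method [18].
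- Gass and Stecconi [8] used Kergin interpolation to control Gaussian fields at coalescing points, in a study of critical points.

Section 2 expresses multilevel coefficients through difference quotients. Section 3 constructs the estimators, and Section 4 contains the lower bounds. Section 5 combines the two. We discuss the resulting complexity in Section 6 and the remaining gaps in Section 7.

### 1.1 Notation and basic facts

Constants, including those in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $d,s,n$. Throughout, $M$ exceeds such a constant. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. We put $m:=\lceil s\rceil$, so that $m\ge s_0$. Assumption 1.1 implies $\mathbb E\|\kappa\|^4_{H^s}\le3$. We use three known results.

*Polynomial approximation* ([7] and Sobolev embedding). On a cube $K$ of side $\ell\le1$, each $f\in H^s(K)$ admits a polynomial $p$ of degree less than $m$ such that, for all integers $0\le r\le s$,
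$$
\ell^{d/2}\|f-p\|_{L^\infty(K)}+\ell^r|f-p|_{H^r(K)}\lesssim \ell^s|f|_{H^s(K)}.\tag{2}
$$
For fractional $s$ we use the Slobodeckij seminorm.

*Kergin interpolation* [13, 16]. For $x_0,\dots,x_r\in\mathcal D$ and $f\in C^r(\mathcal D)$, the polynomial
$$
p(x)=\sum_{l=0}^r\ \int_{t_i\ge0,\ t_1+\dots+t_l\le1}D^lf\Big(x_0+\sum_{i=1}^lt_i(x_i-x_0)\Big)[x-x_0,\dots,x-x_{l-1}]\,dt\tag{3}
$$
agrees with $f$ at $x_0,\dots,x_r$. Its degree is at most $r$. The formula shows that its coefficients are $O(\|f\|_{C^r})$, uniformly in the points.

*Latała's inequality* [15]. A random matrix $\Xi$ with independent centered entries satisfies
$$
\mathbb E\|\Xi\|\lesssim\max_i\Big(\sum_l\mathbb E\Xi_{il}^2\Big)^{1/2}+\max_l\Big(\sum_i\mathbb E\Xi_{il}^2\Big)^{1/2}+\Big(\sum_{i,l}\mathbb E\Xi_{il}^4\Big)^{1/4}.\tag{4}
$$

## 2 Spatial approximation by difference quotients

A *cell of level $j$* is a half-open dyadic cube of side $2^{-j}$. Let $V_j$ consist of the functions that, on each such cell, are polynomials of degree less than $m$ in each variable. Put $V_{-1}=\{0\}$. For $J\ge0$ define
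$$
h=\frac1{m2^J},\qquad G_J=\{0,h,\dots,1-h\}^d,\qquad Q=h^{-d},\qquad \langle f,g\rangle_J=\frac1Q\sum_{x\in G_J}f(x)g(x).
$$
The grids $G_J$ are nested. Let $I_Jf\in V_J$ be the interpolant of $f$ on $G_J$.

On an interval with at least $m$ equispaced nodes as above, the maximum of a polynomial of degree less than $m$ is bounded by a constant times its root mean square at the nodes. The constant is independent of the number of nodes, because the discrete Gram matrices are positive definite and converge to the continuous one. In particular, $\|\cdot\|_J\asymp\|\cdot\|_{L^2}$ on $V_J$. Summing (2) over cells gives, for $0\le j\le J$,
$$
\|f-I_Jf\|_{L^2}\lesssim2^{-sJ}\|f\|_{H^s},\qquad \inf_{v\in V_{j-1}}\|f-v\|_J\lesssim2^{-sj}\|f\|_{H^s}.\tag{5}
$$

A *stencil of order $r$* is a set $z=\{x,x+h\mathbf e_a,\dots,x+rh\mathbf e_a\}\subset G_J$, where $\mathbf e_a$ is a coordinate vector. Its difference quotient is
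$$
\partial_zf=h^{-r}\sum_{i=0}^r(-1)^{r-i}\binom ri f(x+ih\mathbf e_a).
$$
Let $Z_r$ be the set of stencils of order $0$ or $r$. Then $|Z_r|\le(d+1)Q$.

**Lemma 2.1.** For $0\le r\le m$,
$$
\frac1Q\sum_{z\in Z_r}|\partial_zf|^2\lesssim h^{-2\max\{r-s,0\}}\|f\|_{H^s}^2 .
$$

*Proof.* It suffices to sum over the stencils of order exactly $r$, since the case $r=0$ covers the others. Enclose each $z$ in a closed cube $K_z\subset\mathcal D$ of side $mh$. These cubes have bounded overlap. With $p$ from (2),
$$
|\partial_z(f-p)|\lesssim h^{s-r-d/2}|f|_{H^s(K_z)}.
$$
If $r>s$, then $r=m$ and $\partial_zp=0$. If $r\le s$, then
$$
|\partial_zp|\le\|\partial_a^rp\|_{L^\infty(K_z)}\lesssim h^{-d/2}|p|_{H^r(K_z)}\lesssim h^{-d/2}\big(|f|_{H^r(K_z)}+|f|_{H^s(K_z)}\big).
$$
Squaring and summing proves the claim. ∎

Next we construct a $\langle\cdot,\cdot\rangle_J$-orthonormal basis $\Psi_0\cup\dots\cup\Psi_J$ of $V_J$. Let $\Psi_0$ be an orthonormal basis of $V_0$. For $j\ge1$, consider an edge of a cell of level $j-1$. Take a discrete orthonormal basis of the polynomials of degree less than $m$ on this edge, and complete it to one of the piecewise polynomials on its two halves. Let $\Psi_j$ consist of all tensor products, over all such cells, that contain at least one of the added functions.

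Then $\Psi_j$ spans the orthogonal complement of $V_{j-1}$ in $V_j$. Each $\psi\in\Psi_j$ is supported in one cell $K_\psi$ of level $\max\{j-1,0\}$ and satisfies $\|\psi\|_\infty\lesssim2^{dj/2}$. At most $(2m)^d$ elements of $\Psi_j$ share a cell.

**Lemma 2.2.** For $0\le r\le m$ and $\psi\in\Psi_j$ there are weights $w_\psi(z)$, vanishing unless $z\subset K_\psi$, such that
$$
\langle f,\psi\rangle_J=\frac1Q\sum_{z\in Z_r}w_\psi(z)\,\partial_zf,\qquad |w_\psi(z)|\lesssim2^{(d/2-r)j}.
$$

*Proof.* If $j=0$ or $r=0$, use the values of $\psi$ on the stencils of order $0$. Otherwise, some factor $u$ of $\psi$ is discretely orthogonal to the polynomials of degree less than $m$. On the nodes $0,\dots,N-1$ of the corresponding edge, summation by parts gives
$$
\sum_{i=0}^{N-1}f_iu_i=\sum_{i=0}^{N-2}\frac{f_{i+1}-f_i}{h}\,U_i,\qquad U_i=-h\sum_{l\le i}u_l .
$$
The sequence $U$ loses at most one vanishing moment, and $\|U\|_\infty\le2^{1-j}\|u\|_\infty$. Apply this step $r$ times. ∎

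## 3 Approximation of the covariance from samples

### 3.1 An unbiased estimator with $d+3$ points

**Proposition 3.1.** For every $s>d/2$ there is a random kernel $Y$, computed from at most $d+3$ nonadaptively chosen values of one realization, with $\mathbb EY=R$ and $\mathbb E\|Y\|_{L^2}^2\lesssim1$. Consequently, $e(d+3,M)\lesssim M^{-1/2}$.

*Proof.* Let $T_j=I_j-I_{j-1}$, with $I_{-1}=0$. Since the grids are nested, $T_j=(\mathrm{id}-I_{j-1})I_j$. The first factor vanishes on $V_{j-1}$. Hence Lemma 2.2 with $J=j$ gives
$$
T_jf=\frac1Q\sum_{z\in Z_r}(\partial_zf)\,g_z,\qquad g_z=\sum_{\psi\in\Psi_j}w_\psi(z)(\psi-I_{j-1}\psi).
$$
The last sum has boundedly many nonzero terms, so $\|g_z\|_{L^2}\lesssim2^{(d/2-r)j}$. Choose $z$ uniformly in $Z_r$ and put $U_j^rf=|Z_r|Q^{-1}(\partial_zf)g_z$. This uses at most $r+1$ values of $f$. By Lemma 2.1,
$$
\mathbb EU_j^rf=T_jf,\qquad \mathbb E\|U_j^rf\|_{L^2}^2\lesssim2^{(d-2\min\{r,s\})j}\|f\|_{H^s}^2.\tag{6}
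$$

Let $\eta=\min\{s,s_0\}-d/2>0$. Draw levels $j,k\ge0$ with probability $p_{jk}$ proportional to $2^{-\eta\max\{j,k\}}$. Put $(r,r')=(\lceil d/2\rceil,s_0)$ if $j\le k$, and exchange the two orders otherwise. With independent stencils, set
$$
Y=p_{jk}^{-1}\,U_j^r\kappa\otimes U_k^{r'}\kappa .
$$
This uses at most $r+r'+2=d+3$ values. By (6),
$$
\mathbb E\|Y\|_{L^2}^2\lesssim\sum_{j,k}p_{jk}^{-1}2^{-2\eta\max\{j,k\}}\,\mathbb E\|\kappa\|_{H^s}^4\lesssim1 .
$$
Moreover, $\mathbb EY=\sum_{j,k}\mathbb E[T_j\kappa\otimes T_k\kappa]=R$, where the series converges absolutely by (5). Averaging $M$ independent copies of $Y$ completes the proof. ∎

### 3.2 Fewer points

Now let $s\ge s_0$ and $2\le n\le d+2$. Set
$$
r'=\min\{q,s_0\},\qquad r=q-r',\qquad J=\Big\lceil\frac{\log_2M}{2s}\Big\rceil,\qquad \nu_{jk}=2^{-rj-r'k}M^{-1/2}.\tag{7}
$$
Then $r\le r'\le s$, and $Q\asymp M^{d/(2s)}$ is smaller than $M$ by a power of $M$. All stencils will lie in the single grid $G_J$, so that one realization serves all levels.

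**Proposition 3.2.** In this setting,
$$
e(n,M)^2\lesssim M^{-1}+\sum_{0\le j\le k\le J}\min\big\{2^{d(j+k)}\nu_{jk}^2,\ 2^{-s(j+k)}2^{dk/2}\nu_{jk}\big\},\tag{8}
$$
$$
e_{\rm op}(n,M)\lesssim M^{-1/2}+\sum_{0\le j\le k\le J}\min\big\{2^{dk/2}\nu_{jk},\ 2^{-s(j+k)}\big\}.\tag{9}
$$

*Proof.* **Reduction to blocks.** By (5), replacing $R$ by $\mathbb E[I_J\kappa\otimes I_J\kappa]$ causes an error $O(M^{-1/2})$. The coefficient matrix of this kernel has the blocks
$$
A_{jk}=\big(\mathbb E[\langle\kappa,\psi\rangle_J\langle\kappa,\psi'\rangle_J]\big)_{\psi\in\Psi_j,\ \psi'\in\Psi_k}.
$$
By the norm equivalence on $V_J$, it suffices to estimate this matrix in the Frobenius norm for (8) and in the spectral norm for (9). By symmetry we only need $j\le k$.

Each block is an expectation of rank-one matrices. Hence (5) gives, with a fixed constant $C$,
$$
\|A_{jk}\|_*\le\rho_{jk}:=C2^{-s(j+k)}.
$$
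We estimate the blocks with $2^{d(j+k)}>M$ by zero. Their total contribution is $O(M^{-s/d}\log M)=O(M^{-1/2})$.

**Pilot stage.** Let $v(z)=\mathbb E(\partial_z\kappa)^2$. Distribute half of the realizations evenly over the stencils in $Z_r\cup Z_{r'}$, and let $\widehat v(z)$ be the empirical second moments. By the chi-squared tail bound, $v/2\le\widehat v\le2v$ holds for all these stencils, except with probability $O(Qe^{-cM/Q})$. We condition on a pilot outcome with this property.

Let $\pi$ on $Z_r$ and $\pi'$ on $Z_{r'}$ be the probability distributions proportional to $1+\widehat v$. Lemma 2.1 gives $\sum_zv(z)\lesssim Q$. Therefore
$$
\pi(z)\gtrsim\frac{1+v(z)}Q,\qquad \pi'(z')\gtrsim\frac{1+v(z')}Q.\tag{10}
$$

**Main stage.** Draw a Poisson number $M'$ with mean $M/4$. If fewer than $M'$ realizations remain, return zero. All outputs defined below have norm $O(\sum_{j,k}\rho_{jk})=O(1)$. Thus this event and the failure of the pilot stage together add $O(M^{-1})$ to the expected error, and we may analyze the procedure as if $M'$ were unrestricted.

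For each of $M'$ fresh realizations draw $z\sim\pi$ and $z'\sim\pi'$ independently. The two stencils contain at most $n$ points. For $\psi\in\Psi_j$ and $\psi'\in\Psi_k$ form
$$
Y_{\psi\psi'}=\frac{w_\psi(z)\,w'_{\psi'}(z')}{Q^2\,\pi(z)\,\pi'(z')}\ \partial_z\kappa\ \partial_{z'}\kappa ,
$$
where $w$ and $w'$ are the weights of Lemma 2.2 for the orders $r$ and $r'$. The mean of $Y_{\psi\psi'}$ is the corresponding entry of $A_{jk}$. For $b\in\{2,4\}$, Gaussian moment bounds, (10) and $v^{b/2}\le(1+v)^{b-1}$ yield
$$
\mathbb E|Y_{\psi\psi'}|^b\lesssim\Big(\frac1Q\sum_z|w_\psi(z)|^b\Big)\Big(\frac1Q\sum_{z'}|w'_{\psi'}(z')|^b\Big)\lesssim2^{-b(rj+r'k)}\,2^{(b/2-1)d(j+k)}.
$$

Let $\widetilde A_{jk}$ be the sum of these matrices divided by $M/4$, and put $\Xi=\widetilde A_{jk}-A_{jk}$. The $b$-th cumulant of the Poisson sum is $(M/4)\,\mathbb EY_{\psi\psi'}^b$. So the entries of $\Xi$ are centered and satisfy
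$$
\mathbb E\Xi_{\psi\psi'}^2\lesssim\nu_{jk}^2,\qquad \mathbb E\Xi_{\psi\psi'}^4\lesssim\nu_{jk}^4\big(1+2^{d(j+k)}/M\big)\lesssim\nu_{jk}^4 .
$$
Entries that belong to different pairs of cells $(K_\psi,K_{\psi'})$ depend on disjoint sets of pairs $(z,z')$. By Poisson splitting they are independent. Hence $\Xi$ splits into boundedly many submatrices with independent entries, and (4) applies to each. We obtain
$$
\mathbb E\|\Xi\|_F^2\lesssim2^{d(j+k)}\nu_{jk}^2,\qquad \mathbb E\|\Xi\|\lesssim2^{dk/2}\nu_{jk}.\tag{11}
$$

**Projection.** Let $\widehat A_{jk}$ be a point of the convex set $\{A:\|A\|_*\le\rho_{jk}\}$ nearest to $\widetilde A_{jk}$, in the norm in which the error is measured. For the Frobenius norm, the projection inequality gives
$$
\|\widehat A_{jk}-A_{jk}\|_F^2\le\langle\Xi,\widehat A_{jk}-A_{jk}\rangle_F\le\min\{\|\Xi\|_F^2,\ 2\rho_{jk}\|\Xi\|\}.
$$
Summing over the blocks and using (11) proves (8). For the spectral norm, $\|\widehat A_{jk}-A_{jk}\|\le2\min\{\|\Xi\|,\rho_{jk}\}$, and the triangle inequality proves (9). ∎

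## 4 Lower bounds for arbitrary point configurations

Throughout this section $n\ge2$, and $X$ denotes a set of at most $n$ points of $\mathcal D$.

### 4.1 Assouad's method with adaptive evaluations

Let $\mathcal A$ be a finite set partitioned into groups $\mathcal A_j$. Let $\Theta\subset\{\pm1\}^{\mathcal A}$ contain at least nine tenths of all sign vectors. We write $\theta^\alpha$ for $\theta$ with coordinate $\alpha$ reversed.

For $\theta\in\Theta$, let $\kappa_\theta$ satisfy Assumption 1.1 and have kernel $R_\theta$. Suppose that its covariance matrix $\Sigma_\theta(X)$ is nonsingular for every $X$. Define
$$
\delta_{\theta,\alpha}(X)=\sup_{v\ne0}\frac{|v^T(\Sigma_{\theta^\alpha}(X)-\Sigma_\theta(X))v|}{v^T\Sigma_\theta(X)v}
$$
if $\theta^\alpha\in\Theta$, and $\delta_{\theta,\alpha}=0$ otherwise.

**Lemma 4.1.** There is a constant $c>0$ with the following property. Suppose that for all $\theta\in\Theta$, all $j$ and all $X$:

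1. $\delta_{\theta,\alpha}(X)\le1/2$ for every $\alpha$.
2. $\sum_{\alpha\in\mathcal A_j}\delta_{\theta,\alpha}(X)^2\le c\,|\mathcal A_j|/M$.
3. $(R_\theta,F_\alpha)_{L^2}=\mu_\alpha+b_j\theta_\alpha$ for $\alpha\in\mathcal A_j$, with fixed orthonormal kernels $F_\alpha$ and fixed numbers $\mu_\alpha$ and $b_j>0$.

Then $e(n,M)\ge\sqrt W/8$, where $W=\sum_j|\mathcal A_j|b_j^2$. The same bound holds for $e_{\rm op}$ if $F_\alpha=f\otimes f_\alpha$ with one unit vector $f$. For methods that use $n$ independent uniform points per realization, condition 2 is only needed in expectation over $X$.

*Proof.* We may assume that each realization is evaluated at exactly $n$ distinct points. Let $P_\theta$ be the joint law of the random numbers and the answers. At step $\tau$, let $X_\tau$ consist of the new point and the earlier points of the same realization. Given the past, the answer has the Gaussian conditional law determined by the earlier values of this realization.

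Let $y_\tau$ be the answer, standardized by its conditional mean and variance under $P_\theta$. Let $\zeta_\tau$ be the sum of $y_{\tau'}^2$ over the earlier steps that address the same realization. Each $y_\tau$ is standard normal under $P_\theta$ and occurs in at most $n-1$ such sums. Hence
$$
\mathbb E_\theta\sum_\tau(1+\zeta_\tau)\le n^2M.\tag{12}
$$

Suppose that $\theta^\alpha\in\Theta$, and write $\delta=\delta_{\theta,\alpha}(X_\tau)$. Standardization amounts to multiplication by the inverse Cholesky factor of $\Sigma_\theta(X_\tau)$. It turns $\Sigma_{\theta^\alpha}(X_\tau)$ into a matrix at spectral distance $\delta$ from the identity. By the Schur complement formula and condition 1, the conditional law of $y_\tau$ under $P_{\theta^\alpha}$ has variance in $[1-\delta,1+\delta]$ and mean of modulus at most $2\delta\sqrt{\zeta_\tau}$. The chain rule for the Kullback-Leibler divergence therefore gives
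$$
\mathrm{KL}(P_\theta\|P_{\theta^\alpha})\lesssim\mathbb E_\theta\sum_\tau\delta_{\theta,\alpha}(X_\tau)^2(1+\zeta_\tau).
$$
Since $\zeta_\tau$ does not depend on $\alpha$, condition 2 and (12) imply, for small $c$,
$$
\sum_{\alpha\in\mathcal A_j:\ \theta^\alpha\in\Theta}\mathrm{KL}(P_\theta\|P_{\theta^\alpha})\le\frac{3}{20}|\mathcal A_j|.\tag{13}
$$
For independent uniform points, $\zeta_\tau$ is independent of the points and $\delta_{\theta,\alpha}(X)$ increases with $X$. So the averaged form of condition 2 also gives (13).

At least four fifths of the pairs $(\theta,\alpha)\in\{\pm1\}^{\mathcal A}\times\mathcal A_j$ satisfy $\theta,\theta^\alpha\in\Theta$. By (13) and Markov's inequality, at least half of all pairs satisfy this and have divergence at most $1/2$. For these pairs, Pinsker's inequality shows that the two error probabilities of any test between $P_\theta$ and $P_{\theta^\alpha}$ add up to at least $1/2$.

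Let $\widehat\theta_\alpha$ be the sign of $(\widehat R,F_\alpha)-\mu_\alpha$. Summing over these pairs counts each error probability at most twice. Thus
$$
\sum_{\theta\in\Theta}\sum_{\alpha\in\mathcal A_j}P_\theta(\widehat\theta_\alpha\ne\theta_\alpha)\ge\tfrac18\,2^{|\mathcal A|}|\mathcal A_j|.
$$
Put $H=\sum_jb_j^2\,\#\{\alpha\in\mathcal A_j:\widehat\theta_\alpha\ne\theta_\alpha\}$. Then $\mathbb E_\theta H\ge W/8$ for some $\theta\in\Theta$. As $H\le W$, we get $\mathbb E_\theta\sqrt H\ge\sqrt W/8$.

Finally, $H\le\sum_\alpha(\widehat R-R_\theta,F_\alpha)^2$. By Bessel's inequality this sum is at most the squared $L^2$ error. If $F_\alpha=f\otimes f_\alpha$, it is also at most the squared operator norm error. ∎

### 4.2 A polynomial background field

Fix closed cubes $S$ and $S'$ in the interiors of the halves $\mathcal D_1=\mathcal D\cap\{x_1<1/2\}$ and $\mathcal D_2=\mathcal D\cap\{x_1>1/2\}$. Let $\chi$ be smooth, equal to one on $S$ and zero outside $\mathcal D_1$. Define $\chi'$ likewise for $S'$ and $\mathcal D_2$. Put
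$$
B=p_0+\chi p_1+\chi'p_2,
$$
where $p_0,p_1,p_2$ are polynomials of total degree at most $n-1$ whose coefficients are independent and standard normal.

Write $B|_X=\Phi_X\xi$, where $\xi$ is the coefficient vector. The matrix $\Phi_X$ is surjective, because $X$ has the Lagrange polynomials
$$
y\mapsto\prod_{x'\in X\setminus\{x\}}\frac{(y-x')\cdot(x-x')}{|x-x'|^2},\qquad x\in X.\tag{14}
$$
So $\Sigma_B(X)=\Phi_X\Phi_X^T$ is nonsingular, and we can define the seminorm
$$
|f|_X:=\big|\Sigma_B(X)^{-1/2}(f|_X)\big|=\min\{|a|:\Phi_Xa=f|_X\}.
$$

**Lemma 4.2.** Let $f,f'\in C^{n}(\mathcal D)$ be supported in $S$ and $S'$, respectively. Then, uniformly in $X$,
$$
|f'|_X\lesssim\|f'\|_{C^{n-1}},\qquad |f|_X\,|f'|_X\lesssim\max_{r+r'=q}\|f\|_{C^r}\|f'\|_{C^{r'}} .
$$

*Proof.* Let $n_i=|X\cap\mathcal D_i|$. If $n_1=0$, then $|f|_X=0$. Otherwise, let $p$ be the Kergin interpolant (3) of $f$ on $X\cap\mathcal D_1$. At these points $\chi p=\chi f=f$. At the other points of $X$, both $\chi p$ and $f$ vanish. Taking $(p_0,p_1,p_2)=(0,p,0)$ shows that $|f|_X\lesssim\|f\|_{C^{n_1-1}}$.

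In the same way, $|f'|_X$ vanishes if $n_2=0$ and is $O(\|f'\|_{C^{n_2-1}})$ otherwise. It remains to note that $(n_1-1)+(n_2-1)\le q$. ∎

Our fields will have the form $\kappa_\theta=c_0(B+\text{an independent field})$, with a small constant $c_0$. Then $\Sigma_\theta(X)\succeq c_0^2\Sigma_B(X)$, and the Cauchy-Schwarz inequality gives
$$
R_{\theta^\alpha}-R_\theta=\pm2c_0^2(f\otimes g+g\otimes f)\quad\Longrightarrow\quad\delta_{\theta,\alpha}(X)\le4|f|_X|g|_X.\tag{15}
$$

### 4.3 Two families of fields

Take the $d$-fold tensor power of a compactly supported orthonormal wavelet of class $C^{\max\{n,m\}}$, see [6]. Let $j_0$ be a large constant. For every $j\ge0$ we select $2^{dj}$ translates $\varphi_{j,i}$ of generation $j+j_0$ with disjoint supports in $S$. We select $\varphi'_{j,i}$ in $S'$ in the same way.

All these functions are mutually orthogonal. We scale them to have $L^2$ norm $2^{-dj/2}$. Both systems then satisfy
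$$
\Big\|\sum_ia_i\varphi_{j,i}\Big\|_{C^r}\lesssim2^{rj}\max_i|a_i|\quad(r\le n),\qquad \Big\|\sum_ia_i\varphi_{j,i}\Big\|_{H^s}^2\lesssim2^{(2s-d)j}\sum_ia_i^2.\tag{16}
$$
For integer orders this follows by scaling. For fractional $s$ it follows by interpolation between $L^2$ and $H^m$.

The first family has many small modes with unknown correlations.

**Proposition 4.1.** For every set $\Lambda$ of $N\ge1$ levels,
$$
e(n,M)^2\gtrsim\sum_{j\in\Lambda}\min\Big\{\frac{2^{2(d-q)j}}M,\ \frac{2^{-(4s+d)j}}{N^4}\Big\}.
$$

*Proof.* Let $t_j$ be $c_1$ times the square root of the $j$-th summand, with a small constant $c_1$. Put
$$
a_j=N2^{2sj}t_j\le c_1N^{-1}2^{-dj/2}.
$$
The parameter $\theta$ consists of sign matrices $\theta^{(j)}$ of size $2^{dj}\times2^{dj}$ for $j\in\Lambda$. The group $\mathcal A_j$ indexes the entries of $\theta^{(j)}$. Let
$$
\Theta=\{\theta:\ a_j\|\theta^{(j)}\|\le1/2\ \text{ for all }j\in\Lambda\}.
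$$
For uniform signs, (4) gives $\mathbb E\sum_ja_j\|\theta^{(j)}\|\lesssim c_1$. By Markov's inequality, $\Theta$ contains nine tenths of the sign vectors if $c_1$ is small.

For $\theta\in\Theta$ define
$$
\kappa_\theta=c_0\Big(B+N^{-1/2}\sum_{j\in\Lambda}2^{-sj}\sum_i(\xi_{j,i}\varphi_{j,i}+\xi'_{j,i}\varphi'_{j,i})\Big),
$$
where the vectors
$$
\begin{pmatrix}\xi_j\\ \xi_j'\end{pmatrix}\sim\mathcal N\left(0,\begin{pmatrix}I&a_j\theta^{(j)}\\ a_j(\theta^{(j)})^T&I\end{pmatrix}\right)
$$
are independent of each other and of $B$. Their covariance matrices have spectrum in $[1/2,3/2]$. By (16), Assumption 1.1 holds for a sufficiently small constant $c_0$.

Reversing the sign $\alpha=(j,i,i')$ changes the covariance of the coefficients by $2a_j$ in spectral norm. Thus $\delta_{\theta,\alpha}\le4a_j\le1/2$, which is condition 1 of Lemma 4.1. The kernel changes by
$$
\pm2c_0^2t_j(\varphi_{j,i}\otimes\varphi'_{j,i'}+\varphi'_{j,i'}\otimes\varphi_{j,i}).
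$$
At most $n$ supports of each level meet $X$. Hence (15), Lemma 4.2 and (16) give
$$
\sum_{\alpha\in\mathcal A_j}\delta_{\theta,\alpha}(X)^2\le16t_j^2\sum_{i,i'}|\varphi_{j,i}|_X^2|\varphi'_{j,i'}|_X^2\lesssim t_j^22^{2qj}\le c_1^2\frac{|\mathcal A_j|}M.\tag{17}
$$
This is condition 2 for small $c_1$. Condition 3 holds with $F_\alpha=2^{dj}\varphi_{j,i}\otimes\varphi'_{j,i'}$ and $b_j=c_0^22^{-dj}t_j$. Therefore $W=c_0^4\sum_jt_j^2$. ∎

The second family has one mode with a small oscillating part.

**Proposition 4.2.** Let $\Lambda$ be a finite nonempty set of levels, $k=\max\Lambda$ and $\sigma=\max\{s,n\}$. Then
$$
e(n,M)^2\ge e_{\rm op}(n,M)^2\gtrsim|\Lambda|\,\min\Big\{\min_{j\in\Lambda}\frac{2^{(d-2q)j}}M,\ 2^{-2\sigma k}\Big\}.
$$

*Proof.* Let $t$ be $c_1$ times the square root of the outer minimum. For all sign vectors $\theta=(\theta_{j,i})$ put
$$
\kappa_\theta=c_0\Big(B+\xi\Big(\varphi_{0,1}+t\sum_{j\in\Lambda}\sum_i\theta_{j,i}\varphi'_{j,i}\Big)\Big),
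$$
where $\xi$ is standard normal and independent of $B$. Since $t2^{sk}\le1$, Assumption 1.1 follows from (16) for small $c_0$.

Fix $\alpha=(j,i)$, and let $g$ be the double sum with the term $\alpha$ omitted. Then $\|g\|_{C^{n-1}}\lesssim2^{(n-1)k}$. By (15) and Lemma 4.2,
$$
\delta_{\theta,\alpha}(X)\le4t\,|\varphi_{0,1}+tg|_X\,|\varphi'_{j,i}|_X\lesssim t2^{qj}+t^22^{(n-1)(k+j)}\lesssim t2^{qj}.
$$
The last step uses $t2^{(n-1)k+j}\le t2^{nk}\le c_1$. In particular, $\delta_{\theta,\alpha}\lesssim c_1$.

For given $X$ and $j$, at most $n$ of these numbers are nonzero, and $t^22^{2qj}\le c_1^22^{dj}/M$. So conditions 1 and 2 of Lemma 4.1 hold for small $c_1$, with $|\mathcal A_j|=2^{dj}$. Condition 3 holds with $F_\alpha=\varphi_{0,1}\otimes2^{dj/2}\varphi'_{j,i}$ and $b_j=c_0^22^{-dj/2}t$. These kernels have a common first factor, and $W=c_0^4|\Lambda|t^2$. ∎

## 5 Optimal errors for covariance operator reconstruction

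We now combine the two preceding sections, using the notation (1).

**Theorem 5.1.** Let $d\ge1$ and $s>d/2$. Then
$$
e(n,M)\asymp M^{-1/2}\quad\text{for }n\ge d+3,\qquad e(n,M)\gtrsim\sqrt{\frac{\log M}M}\quad\text{for }n\le d+2 .
$$

*Proof.* The first statement follows from Proposition 3.1 and from Proposition 4.2 with $\Lambda=\{0\}$.

For the second, monotonicity in $n$ allows us to take $n=d+2$, so that $q=d$. Apply Proposition 4.1 with $\Lambda=\{1,\dots,N\}$ and $N=\lfloor\log_2M/(8s+2d)\rfloor$. The second entry of each minimum is at least $N^{-4}M^{-1/2}\gtrsim M^{-1}$. Hence $e(n,M)^2\gtrsim N/M$. ∎

**Theorem 5.2.** Let $s\ge\max\{2,s_0\}$. Then $e(d+2,M)\asymp\sqrt{\log M/M}$. For $2\le n\le d+1$ and $\gamma=\max\{\gamma_0,\gamma_1\}$,
$$
e(n,M)\asymp M^{-1/(2+2\gamma)}\qquad\text{if }\gamma_0\ne\gamma_1 .
$$
If $\gamma_0=\gamma_1$, the lower bound remains valid and the upper bound holds with an additional factor $\sqrt{\log M}$.

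*Proof.* **Lower bounds.** The case $n=d+2$ is contained in Theorem 5.1, so let $q<d$. Proposition 4.1 with a single level $j$, chosen so that $2^{(4s+d)(1+\gamma_1)j}\asymp M$, gives $e(n,M)^2\gtrsim M^{-1/(1+\gamma_1)}$.

Suppose that $\gamma_0>\gamma_1$. This is equivalent to $d^2>q(4s+2d)$, which implies $d>4q$. If $q\ge1$, then $s\ge s_0\ge2q+1\ge n$. If $q=0$, then $s\ge2=n$. In both cases $\sigma=s$ in Proposition 4.2. A single level with $2^{2s(1+\gamma_0)j}\asymp M$ gives $e(n,M)^2\gtrsim M^{-1/(1+\gamma_0)}$.

**Upper bounds.** Write $k=j+l$. With $r'$ from (7), put
$$
\beta=2(d-q)j+(d-2r')l,\qquad u=(4s+d)j+2sl .
$$
The summand in (8) equals
$$
\min\big\{2^\beta/M,\ (2^{\beta-u}/M)^{1/2}\big\}.\tag{18}
$$
If $q=d$, then $r'=s_0>d/2$ and $\beta\le-l$. The sum in (8) is therefore $O(J/M)$, as claimed.

Let $q<d$, so that $0<\gamma<1$. The coefficient of $j$ in $\beta$ is $(4s+d)\gamma_1$. The coefficient of $l$ is either $2s\gamma_0$ or negative. Hence $\beta\le\gamma u$. If $\gamma_0\ne\gamma_1$, we have the stronger bound $\beta\le\gamma u-ci$ with some $c>0$, where $i=j$ if $\gamma_0>\gamma_1$ and $i=l$ otherwise.

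Define $u_*$ by $2^{(1+\gamma)u_*}=M$. Then (18) is at most
$$
2^{-u_*}\,2^{-ci/2}\,\min\big\{2^{\gamma(u-u_*)},\ 2^{-(1-\gamma)(u-u_*)/2}\big\}.
$$
For fixed $i$, the number $u$ runs through an arithmetic progression, so the last factor has a bounded sum. Summation over $i$ gives $e(n,M)^2\lesssim2^{-u_*}=M^{-1/(1+\gamma)}$. If $\gamma_0=\gamma_1$, we take $c=0$ and $i=j$, and the sum over $i$ costs a factor $J+1$. ∎

The case $\gamma_0=\gamma_1$ means $d^2=q(4s+2d)$ and can occur only for $d\ge5$.

In the operator norm, about half as many points suffice.

**Theorem 5.3.** Let $s\ge s_0$. Then
$$
e_{\rm op}(n,M)\asymp M^{-1/2}\quad\text{for }n\ge\lfloor d/2\rfloor+3,
$$
and $e_{\rm op}(n,M)\gtrsim\sqrt{\log M/M}$ for all smaller $n$. If $2\le n<d/2+2$ and also $s\ge n$, then
$$
e_{\rm op}(n,M)\asymp M^{-s/(2s+d+4-2n)}.
$$

*Proof.* For $n=s_0+2$ we have $r=0$ and $r'=s_0$ in (7). The sum in (9) is at most
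$$
M^{-1/2}\sum_{k\ge0}(k+1)2^{(d/2-s_0)k}\lesssim M^{-1/2}.
$$
This covers all $n\ge s_0+2$. The matching lower bound is Proposition 4.2 with $\Lambda=\{0\}$.

For $n=s_0+1$ we have $q\le d/2$. Proposition 4.2 with $\Lambda=\{1,\dots,\lfloor\log_2M/(2\sigma)\rfloor\}$ gives the logarithmic lower bound. Monotonicity extends it to smaller $n$.

For the last statement, let $a=d/2-q>0$ and define $k_*$ by $2^{(a+s)k_*}=M^{1/2}$. Now $r=0$ and $r'=q$, and the summand in (9) is
$$
2^{-sk_*}\min\{2^{a(k-k_*)},\ 2^{-s(k-k_*)-sj}\}.
$$
The sum of the minimum over $j\ge0$ is $O(2^{-s(k-k_*)})$ for $k\ge k_*$. It is $O((1+k_*-k)2^{-a(k_*-k)})$ for $k<k_*$. Thus $e_{\rm op}(n,M)\lesssim2^{-sk_*}$, which is the stated rate. Proposition 4.2 with $\Lambda=\{\lceil k_*\rceil\}$ gives the reverse inequality. ∎

In two or more dimensions, the placement of the points is essential.

**Theorem 5.4.** Let $d\ge2$, $s>d/2$, $n\ge2$ and $\beta>(4s+d)/(8s+6d)$. Suppose that each realization is evaluated at its own $n$ independent uniform points. Then every estimator satisfies
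$$
\sup_\kappa\mathbb E\|R-\widehat R\|_{L^2(\mathcal D\times\mathcal D)}\ge c(d,s,n,\beta)\,M^{-\beta}.
$$
In particular, no fixed $n$ gives the rate $M^{-1/2}$.

*Proof.* We use the fields of Proposition 4.1 with one level $j$. Put $\omega_x=\prod_{y\in X\setminus\{x\}}|x-y|^{-1}$. By (14), $|f|_X\lesssim\sum_{x\in X}|f(x)|\,\omega_x$. Let $\Omega$ be the maximum of $\omega_x\omega_{x'}$ over $x\in X\cap S$ and $x'\in X\cap S'$, or zero if there is no such pair. Together with (17), this gives
$$
\sum_{\alpha\in\mathcal A_j}\delta_{\theta,\alpha}(X)^2\lesssim t_j^2\min\{\Omega,2^{qj}\}^2 .
$$

Let $0<b<2$. Since $b<d$ and the cubes $S$ and $S'$ have positive distance, the integral $\int_{\mathcal D}|y-x|^{-b}|y-x'|^{-b}dy$ is bounded uniformly over $x\in S$ and $x'\in S'$. Conditioning on each pair of sample points shows that $\mathbb E\Omega^b<\infty$. Hence the expectation of the last display is $O(t_j^22^{(2-b)qj})$.

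By the last assertion of Lemma 4.1, Proposition 4.1 holds for this design with $q$ replaced by $(2-b)q/2$. Balancing the two entries of the minimum and taking $b$ close to $2$ proves the theorem. ∎

Finally we include the KL truncation. Let $e(L,n,M)$ be defined like $e(n,M)$, with the output restricted to positive semidefinite kernels of rank at most $L$. The truncation term below is known from [9, 10].

**Corollary 5.1.** For $s>d/2$, $n\ge2$ and $L\ge1$,
$$
e(L,n,M)\asymp L^{-\frac{2s}d-\frac12}+e(n,M).
$$

*Proof.* By (5) and the optimality of the KL basis, the eigenvalues of $R$ satisfy $\sum_{\ell>\dim V_J}\lambda_\ell\lesssim2^{-2sJ}$. Monotonicity gives $\lambda_\ell\lesssim\ell^{-2s/d-1}$. So the KL truncation $R^L$ satisfies $\|R-R^L\|_{L^2}\lesssim L^{-2s/d-1/2}$.

Given $\widehat R$, let $\widehat R^L$ be a nearest positive semidefinite kernel of rank at most $L$. Comparison with $R^L$ gives
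$$
\|R-\widehat R^L\|_{L^2}\le\|R-R^L\|_{L^2}+2\|R-\widehat R\|_{L^2}.
$$

Conversely, $e(L,n,M)\ge e(n,M)$. Choose $j$ with $2L\le2^{dj}\lesssim L$, and let the $\xi_i$ be independent and standard normal. The field $c_02^{-sj}\sum_i\xi_i\varphi_{j,i}$ satisfies Assumption 1.1 and has at least $2L$ eigenvalues of order $L^{-2s/d-1}$. Every kernel of rank at most $L$ therefore has error $\gtrsim L^{-2s/d-1/2}$. ∎

## 6 Discussion

By Theorem 5.1 and Corollary 5.1, the choices
$$
L\asymp\varepsilon^{-2d/(4s+d)},\qquad n=d+3,\qquad M\asymp\varepsilon^{-2}
$$
give expected error at most $\varepsilon$ for every $s>d/2$. The total number of point values is $O(\varepsilon^{-2})$, whereas the parameters of [10] involve at least of order $\varepsilon^{-2-d/s}$ values. The order $\varepsilon^{-2}$ is optimal, since for spatially constant fields the problem is that of estimating a variance.

The table lists the order of $e(n,M)$ for $s=2$.

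| | $n=2$ | $n=3$ | $n=4$ | $n=5$ | $n\ge6$ |
|---|---|---|---|---|---|
| $d=1$ | $M^{-2/5}$ | $\sqrt{\log M/M}$ | $M^{-1/2}$ | $M^{-1/2}$ | $M^{-1/2}$ |
| $d=2$ | $M^{-1/3}$ | $M^{-5/12}$ | $\sqrt{\log M/M}$ | $M^{-1/2}$ | $M^{-1/2}$ |
| $d=3$ | $M^{-2/7}$ | $M^{-11/30}$ | $M^{-11/26}$ | $\sqrt{\log M/M}$ | $M^{-1/2}$ |

In [10], individual KL eigenpairs are controlled through the operator norm. For $s\ge s_0$, Theorem 5.3 can be inserted into the Weyl and Davis-Kahan inequalities in the same way. Then $\lfloor d/2\rfloor+3$ points per sample give all eigenvalues with expected error $O(M^{-1/2})$. They give an eigenfunction with spectral gap $\delta$, up to sign, with expected error $O(\delta^{-1}M^{-1/2})$.

The results also separate the two types of information considered in [10]. The estimator of Proposition 3.1 uses only two linear functionals of each realization. Thus two measurements per sample suffice for linear information in every dimension, while standard information requires $d+3$.

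## 7 Concluding remarks

For Gaussian fields with bounded second moment in $H^s([0,1]^d)$, $s>d/2$, exactly $d+3$ point values per sample are needed to recover the covariance kernel in $L^2$ at the Monte Carlo rate. A nonadaptive method attains this number, and adaptivity cannot lower it.

Some finer questions remain open. We have not determined the exact order of $e(n,M)$ below the threshold when $s<\max\{2,s_0\}$, or the logarithmic factor when $\gamma_0=\gamma_1$. The exact order of $e_{\rm op}(n,M)$ outside the cases of Theorem 5.3 is also open. Our lower bounds remain valid if independent measurement noise is added. Our upper bounds use difference quotients on fine grids and require exact values.
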